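# FEW SOURCES BEAT THE FULL LAPLACIAN: SHARP THRESHOLDS FOR COMMUNITY DETECTION FROM LOW-RANK EXCITATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Blind community detection clusters the leading eigenvectors of the output covariance of an unknown graph filter. Its guarantees treat a low-rank excitation as a loss relative to spectral clustering on the true Laplacian. We ask whether it can be a gain, and show that it can. For stochastic block models with $N$ nodes and logarithmic degrees, excited at $N^\rho$ nodes, we find the sharp boundary between recovery and failure in terms of $\rho$ and the filter. With the best diffusion time, the required edge density is exactly $(1+\rho)/2$ times that required by spectral clustering on the Laplacian itself. One source per community therefore halves the threshold. This factor is optimal: below half the threshold, the leading eigenvectors are asymptotically uncorrelated with the communities for every excitation chosen independently of the graph.

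***Index Terms*—** graph signal processing, low-rank excitation, community detection, stochastic block model, eigenvector localization

## 1. INTRODUCTION

Many networks are observed only through a process, such as a diffusion, that runs on them. Wai, Segarra, Ozdaglar, Scaglione and Jadbabaie [1, 2] modeled such data as outputs of a low-pass graph filter with a low-rank input, for instance one that acts on a few nodes. They cluster the leading eigenvectors of the output covariance, and they bound how far the result falls short of a benchmark: spectral clustering on the true Laplacian. In their experiments, accuracy rises toward this benchmark as the rank and the filter order grow.

Related work also treats limited observation as a cost. Block model guarantees for blind detection were obtained under white excitation in [3], and the experiments on multiple graphs in [4] again improve with the rank. Sketching and column sampling are analyzed as cheap approximations of exact eigenvectors [5–7]. The benchmark, however, has a weakness. Low-degree nodes create localized eigenvectors that can displace the informative ones, as studied by the replica method in [8]. For two blocks, Deng, Ling and Strohmer [9] give a minimum-degree condition that excludes this. Truncated diffusions are also known to solve regularized eigenvector problems [10].

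In this paper we ask whether exciting *fewer* nodes can make the blind method succeed where its benchmark fails. We make two contributions. First, we determine the phase diagram of the method in the number of sources and the filter. It contains a region where the blind method labels almost every node correctly, while the benchmark puts almost every node in one cluster. Second, we prove that the resulting factor of two in edge density is optimal among all graph-independent excitations. To our knowledge, no earlier result separates the two methods in this direction, and a bound relative to the benchmark cannot do so.

The proofs adapt several known ideas: Combes–Thomas decay [11], approximate eigenvectors around nodes of atypical degree [12], and the competition between the depth and the distance of a trap in the parabolic Anderson model [13].

**Notation.** We write $\ell=\log N$, $u=\mathbf 1/\sqrt N$, and $e_v$ for the coordinate vectors. The Euclidean and spectral norms are $\|\cdot\|$. The matrix $X_{\mathcal U}$ is $X$ with the rows outside $\mathcal U$ set to zero. Constants $c,C>0$ do not depend on $N$ and may change between lines. "With high probability" (whp) means with probability tending to one.

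## 2. GRAPH SIGNALS AND BLOCK MODELS

**Stochastic block model.** Fix $K\ge2$ and $a>b>0$. The nodes are split uniformly at random into $K$ equal communities. Edges are independent, with probability $a\ell/N$ within a community and $b\ell/N$ otherwise. Let $A$ be the adjacency matrix, $D=\mathrm{diag}(d_v)$ the degree matrix, and $S=D-A$ the Laplacian. Set

$$m=\frac{a+(K-1)b}{K},\qquad J(x)=m-x+x\log\frac xm .$$

The function $J$ is convex and decreases from $m$ to $0$ on $[0,m]$. Let the columns of $Z\in\mathbb R^{N\times(K-1)}$ be an orthonormal basis of the vectors that are constant on communities and orthogonal to $u$. Put $\Pi=uu^\top+ZZ^\top$.

**Low-pass graph filters.** A filter $H=h(S)$ is *low-pass* if $h$ is nonnegative and nonincreasing, with $h(0)=1$. The function $h$ may depend on $N$ and on the unlabeled graph. The filter has *profile* $\phi$ if

$$-\ell^{-1}\log h(x\ell)\to\phi(x)\quad\text{in }C^1[0,m]\text{, in probability},\qquad \phi'>0 .$$

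The heat kernel $e^{-tS}$ has profile $tx$. The experiments of [1] use $(I-S/(2d_{\max}))^{L-1}$. For $L\sim\tau\ell$ its profile is $-\tau\log(1-x/(2\bar x))$, where $\bar x>m$ is the limit of $d_{\max}/\ell$.

**Excitations.** We observe $T$ independent signals $\mathbf y^i=HB\mathbf z^i+\mathbf w^i$. Here $\mathbf z^i$ is standard Gaussian, $\mathbf w^i$ is independent white Gaussian noise of fixed variance, and $B\in\mathbb R^{N\times R}$ is independent of the graph and its communities. The noiseless covariance is $\Sigma=HBB^\top H$. We say that $B$ consists of *point sources* if $B=[e_{s_1},\dots,e_{s_R}]$ for distinct nodes $s_i$, as in [2, Sec. 3.2].

## 3. COMMUNITY DETECTION FROM FEW SOURCES

### 3.1. Community detection algorithm

We study the algorithm of [1] without modification.

> **Algorithm 1.**
> 1. **Input:** $K$ and a covariance matrix, which is $\Sigma$ unless stated otherwise.
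> 2. Collect $K$ orthonormal leading eigenvectors in $P\in\mathbb R^{N\times K}$.
> 3. **Output:** a partition minimizing the $K$-means cost of the rows of $P$.

With $B=I$ and $H=e^{-tS}$, this is the benchmark.

We first describe the mechanism informally. Call the nodes of $\mathcal T_x=\{v:d_v\le x\ell\}$ *traps*. There are about $N^{1-J(x)}$ of them, and each creates a localized mode of frequency at most about $x\ell$. The community modes have frequency near $b\ell$. If $J(b)<1$, some traps have lower frequencies, so a low-pass filter favors them.

Point sources counteract this preference. A set of $N^\rho$ sources excites the community modes with amplitude $N^{-(1-\rho)/2}$. When $J(x)>\rho$, the nearest trap lies at a distance $r$ from the sources with $\ell^r\approx N^{J(x)-\rho}$. Its mode loses a factor of about $\ell$ per edge, so it is excited with amplitude only $N^{-(J(x)-\rho)}$.

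### 3.2. Theoretical guarantees

These amplitudes suggest comparing a trap exponent with a community exponent:

$$\theta=\min_{x\in[0,m]:\,J(x)\le1}\big\{(J(x)-\rho)_++\phi(x)\big\},\qquad \kappa=\frac{1-\rho}2+\phi(b). \tag{1}$$

**Theorem 1.** *Suppose that:*

1. *$H$ is low-pass with profile $\phi$;*
2. *$B$ consists of $R\ge K$ point sources, and $\log R/\log N\to\rho\in[0,1]$.*

*Then the following hold whp.*

*(a) If $\theta>\kappa$ and every community contains a source, Algorithm 1 misclassifies $O(N/\log N)$ nodes. The same holds for the sample covariance if $T\ge N^{1+4\kappa+\varepsilon}$ for a fixed $\varepsilon>0$.*

*(b) If $\theta<\kappa$, Algorithm 1 puts at least $N-N^{1-c}$ nodes in one cluster.*

Every community contains a source whp if $R\to\infty$. For bounded $R$ this event has probability bounded away from zero, so one may condition on it.

**Corollary 1.** *If $J(b)>(1+\rho)/2$, then $\theta>\kappa$ for every convex profile with $\phi'(b)=\log(m/b)$. If $J(b)<(1+\rho)/2$, then $\theta<\kappa$ for every profile.*

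*Proof.* In the first case the convex function $J+\phi$ is minimized at $b$, so $\theta\ge J(b)-\rho+\phi(b)>\kappa$. In the second, evaluate (1) at some $x<b$ with $J(x)<(1+\rho)/2$. ∎

The diffusion time $t=\log(m/b)$ thus attains the threshold at every rank. So does the filter used in [1], at a suitable order $L\asymp\log N$.

The endpoint $\rho=1$ shows that the benchmark has threshold $J(b)=1$. For $K=2$, the inequality $J(b)>1$ is condition (A1) of [9]. With one source per community, the threshold drops to $J(b)=1/2$. Since $J(b)$ is homogeneous of degree one in $(a,b)$, this is exactly half the edge density.

The next theorem rules out improvement by other filters or other excitations.

**Theorem 2.** *Let $H$ be low-pass with $\mathrm{rank}(HB)\ge K$. Then $\|Z^\top P\|\to0$ in probability in each of the following cases.*

*(a) $B$ is as in Theorem 1, with $\rho<1$ and $J(b)<(1+\rho)/2$.*

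*(b) $B$ is arbitrary, $J(b)<1/2$, and whp $h(x_1\ell)\le h(x\ell)/\ell$ for some fixed $0<x<x_1<b$ with $J(x)<1/2$.*

The decay condition in (b) holds for every filter with a profile, and for the filter used in [1] at every order $L\gg\log\log N$. Part (b) places no restriction on the sparsity or conditioning of $B$.

These are thresholds for Algorithm 1, not for all estimators. Given $A$, adjacency spectral clustering labels almost every node correctly for all $a>b$ [14]. We do not treat the boundary $\theta=\kappa$ or row-normalized $K$-means.

## 4. NUMERICAL EXAMPLES

The examples evaluate (1) for $H=e^{-tS}$. They are asymptotic statements, not simulations, and convergence in $N$ may be slow. Minimizing $J(x)+tx$ gives

$$\theta-\kappa\ge m(1-e^{-t})-bt-(1+\rho)/2. \tag{2}$$

The first example has $K=2$, $a=5$, $b=1$. Then $J(b)=2-\log3\approx0.90$, so the benchmark fails. With $t=1$, the blind method succeeds for $\rho<0.79$ and fails for $\rho>0.81$.

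The second example keeps this graph and fixes $\rho=0$. Recovery holds in a bounded window, approximately $0.32<t<5.8$. Beyond it the deepest traps dominate, so a sharper low-pass filter is harmful even without noise.

The third example takes the parameters $K=3$, $a=8$, $b=1$ of [1], with $t=0.3$. The method succeeds at $\rho=0$ by (2), and at $\rho=1$ because $J(b)\approx1.13$. It fails at $\rho=1/2$, where $J(1.7)<1/2$ gives $\theta\le0.51<0.55=\kappa$. Adding sources first destroys recovery and then restores it.

**Conclusions.** Exciting few nodes regularizes spectral clustering, because the sources are far from the low-degree nodes that corrupt the Laplacian's eigenvectors. We found the sharp boundary of this effect and showed that it is worth exactly a factor of two in edge density.

## 6. PROOF OF THEOREM 1

We begin with standard estimates. Let $\bar A=m\ell\,uu^\top+(m-b)\ell\,ZZ^\top$, which agrees with the mean of $A$ off the diagonal. A graph with independent edges of probability at most $a\ell/N$ satisfies $\|A-\mathbb EA\|\le C\sqrt\ell$ whp [14, Thm. 5.2]. Hence, whp,

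$$\|A-\bar A\|\le C\sqrt\ell,\qquad d_{\max}\le C\ell,\qquad\|(S-b\ell)Z\|\le C\sqrt\ell. \tag{3}$$

The second bound is Chernoff's inequality. The third follows from $(S-b\ell)Z=(D-m\ell)Z-(A-\bar A)Z$ and $\|(D-m\ell)Z\|\le\sqrt K\|(A-\bar A)u\|$.

For fixed $x\in(0,m)$, Chernoff's inequality and Stirling's formula give $\mathbb P(d_v\le x\ell)=N^{-J(x)+o(1)}$. This remains true if two potential neighbors are ignored. Two degrees share only one potential edge, so the first and second moment methods give, whp,

$$|\mathcal T_x|\le N^{1-J(x)+o(1)},\quad\text{with equality if }J(x)<1. \tag{4}$$

We work on these events, for finitely many $x$ at a time.

The model is invariant under relabeling. We may therefore condition on the graph and its communities, and take the rows of $B$ to be uniformly permuted. For point sources and any fixed matrix $X$,

$$\mathbb E\|XB\|_F^2=(R/N)\|X\|_F^2. \tag{5}$$

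Let $\sigma_k$ be the singular values of $HB$, and let $E_{\mathcal I}$ be the spectral projector of $S/\ell$ on an interval $\mathcal I$. The singular value decomposition and the spectral theorem give, for all $X$, $z$ and $\lambda$,

$$\|XP\|\le\frac{\|XHB\|}{\sigma_K},\qquad \|E_{\mathcal I}z\|\le\frac{\|(S-\lambda)z\|}{\mathrm{dist}(\lambda,\ell\mathcal I)}. \tag{6}$$

The proof rests on two propositions. The first says that low-frequency eigenvectors are localized once their community component is removed.

**Proposition 1.** *Fix $0<y<x<m$ and put $\eta=\sqrt{|\mathcal T_x|/N}$. The following hold whp.*

*(i) If $x>b$, there are a matrix $\tilde Z\in\mathbb R^{N\times(K-1)}$ with orthonormal columns orthogonal to $u$, and a diagonal matrix $\tilde\Lambda=b\ell I+O(\sqrt\ell)$, such that*

$$\|\tilde Z\tilde Z^\top-ZZ^\top\|\le C/\sqrt\ell,\qquad \max|\tilde Z_{vk}|\le N^{-1/2+o(1)},\qquad\|S\tilde Z-\tilde Z\tilde\Lambda\|\le N^{o(1)}\eta .$$

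*(ii) Let the columns of $V$ be orthonormal eigenvectors of $S$, orthogonal to $u$, with eigenvalues at most $y\ell$. There are at most $|\mathcal T_x|+K$ of them. Define $W$ in either of two ways:*

- *$W=V$, provided these eigenvalues are at distance at least $c\ell$ from $b\ell$;*
- *$W=(I-\tilde Z\tilde Z^\top)V$, provided $x>b$.*

*If $J(x)>1$, then $W=0$. For each fixed $\gamma\in(0,J(x))$ there is a set $\mathcal U$ with*

$$|\mathcal U|\le N^{1-J(x)+\gamma+o(1)},\qquad\|W_{\mathcal U^c}\|\le N^{-\gamma/2+o(1)}.$$

The second says that the localized modes nevertheless reach many nodes.

**Proposition 2.** *Fix $x\in(0,m)$ with $J(x)<1$, a number $\rho\in[0,J(x)]$, and a sufficiently small $\delta>0$. Put $\gamma=J(x)-\rho+2\delta$. Whp the graph determines a set $\mathcal F$, a number $\nu=N^{-\gamma+o(1)}$, and vectors $\chi_s$ ($s\in\mathcal F$) in the range of $E_{[0,x]}$, such that:*

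1. *$|\mathcal F|\ge(1-o(1))\min\{N,N^{1-\rho+\delta}\}$;*
2. *$\|\chi_s\|\le2$ and $\chi_s(s)\ge\nu$;*
3. *at most $N^{\gamma+o(1)}$ entries of $\chi_s$ exceed $\nu/(2K)$ in modulus.*

**Upper bound on trap excitation.** For $W$ as in Proposition 1 and every fixed $\delta>0$, we claim that whp

$$\|W^\top B\|\le N^{-(J(x)-\rho)_++\delta}. \tag{7}$$

This is immediate unless $\rho+\delta<J(x)\le1$. In that case take $\gamma=J(x)-\rho-\delta$. Then $R|\mathcal U|/N\to0$, so whp no source lies in $\mathcal U$. By (5),

$$\mathbb E\|(W_{\mathcal U^c})^\top B\|_F^2\le N^{\rho-1}\,N^{1-J(x)}\,N^{-\gamma+o(1)}=N^{-2(J(x)-\rho)+\delta+o(1)}.$$

Markov's inequality gives (7).

**Lower bound on trap excitation.** For every low-pass filter, every $x\in(0,m)$ with $J(x)<1$, and every small $\delta>0$, we claim that whp

$$\sigma_K\ge h(x\ell)\,N^{-(J(x)-\rho)_+-3\delta}. \tag{8}$$

Deleting sources cannot increase $\sigma_K$, so assume $\rho\le J(x)$. Split the sources into $K$ nearly equal groups. Whp each group $k$ contains a node of $\mathcal F$; let $s_k$ be its first one.

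Given group $k$, the probability that another group hits one of the large entries of $\chi_{s_k}$ in item 3 is at most $N^{\rho+\gamma-1+o(1)}=o(1)$. So whp the matrix $(\chi_{s_k}(s_j))_{k,j}$ has diagonal entries at least $\nu$ and off-diagonal entries at most $\nu/(2K)$ in modulus. Its least singular value is at least $\nu/2$. Thus the $K$th singular value of $E_{[0,x]}B$ is at least $\nu/(4\sqrt K)$. Since $H\succeq h(x\ell)$ on the range of $E_{[0,x]}$, (8) follows.

**Proof of (a).** Take $\epsilon=m/n$ with $n$ a large constant and $b/\epsilon$ not an integer. For $1\le i\le n-2$, let $V_i$ collect the eigenvectors orthogonal to $u$ with eigenvalues in $[(i-1)\epsilon\ell,i\epsilon\ell)$. Write $SV_i=V_i\Lambda_i$. Then

$$HB=uu^\top B+\sum_iV_ih(\Lambda_i)V_i^\top B+HE_{[m-2\epsilon,\infty)}B .$$

The last term has norm at most $N^{-\theta+O(\epsilon)}$, since $\theta\le\phi(m)$. The constants in $O(\epsilon)$ do not depend on $\epsilon$.

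Apply Proposition 1 to band $i$ with $y=i\epsilon$ and $x=(i+1)\epsilon$. Use the second definition of $W_i$ for the band containing $b\ell$, and the first for all others. Either $W_i=0$, or $J(x)\le1$ and (7) gives

$$\|V_ih(\Lambda_i)W_i^\top B\|\le N^{-\theta+O(\epsilon)}.$$

What remains of the sum is $f(S)\tilde Z\tilde Z^\top B$, where $f$ equals $h$ on the band containing $b\ell$ and vanishes elsewhere.

On that band, both $h$ and $|h'|$ are at most $N^{-\phi(b)+O(\epsilon)}$. Each diagonal entry $\tilde\lambda$ of $\tilde\Lambda$ lies in the band, at distance at least $1$ from its ends. Hence $|f(\lambda)-f(\tilde\lambda)|\le N^{-\phi(b)+O(\epsilon)}|\lambda-\tilde\lambda|$ for all $\lambda$. Applying this to each column and using Proposition 1(i),

$$\|f(S)\tilde Z-\tilde Zh(\tilde\Lambda)\|\le N^{-\phi(b)-J(b)/2+O(\epsilon)}.$$

Also $\|\tilde Z^\top B\|\le\ell\sqrt{R/N}$ whp, by (5). Put $\hat Z=[u,\tilde Z]$. Since $\theta>\kappa$, a small enough $\epsilon$ gives

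$$\big\|HB-\hat Z\,\mathrm{diag}(1,h(\tilde\Lambda))\,\hat Z^\top B\big\|\le N^{-\kappa-c}. \tag{9}$$

Whp each community contains at least $R\ell^{-1/4}$ sources. This holds by assumption if $R\le\ell^{1/4}$, and by Chebyshev's inequality otherwise. So the $K$th singular value of $\Pi B$ is at least $\ell^{-1/8}\sqrt{R/N}$. By (5), whp $\|(\hat Z\hat Z^\top-\Pi)B\|\le\ell^{-1/4}\sqrt{R/N}$. Together with (9), these bounds give

$$\sigma_K\ge N^{-\kappa-o(1)},\qquad\sigma_{K+1}\le N^{-\kappa-c}. \tag{10}$$

Now (6) with $X=I-\hat Z\hat Z^\top$, followed by Proposition 1(i), yields $\|PP^\top-\Pi\|\le C/\sqrt\ell$.

For $T\ge N$ Gaussian samples with covariance of bounded norm, the sample covariance has expected spectral error $O(\sqrt{N/T})$ [15, Thm. 4.7.1]. White noise adds only a multiple of the identity. By (10) and the Davis–Kahan theorem, the same bound on $PP^\top-\Pi$ holds for the sample covariance when $T\ge N^{1+4\kappa+\varepsilon}$.

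We finish as in [14]. After a rotation, $P$ is within $C/\sqrt\ell$, in Frobenius norm, of the normalized community indicator matrix. By optimality, so is the matrix that replaces each row of $P$ by its $K$-means centroid. Distinct rows of the indicator matrix are $\sqrt{2K/N}$ apart. For all but $O(N/\ell)$ nodes, the centroid is therefore closer than half this distance to the correct row. There are only $K$ centroids, so these nodes are correctly classified.

**Proof of (b).** By (8) and continuity, whp $\sigma_K\ge N^{-\theta-\delta}$ for every fixed $\delta>0$. Also $\theta<\phi(m)$, because $J(m)=J'(m)=0<\phi'(m)$. Choose $0<x_1<b<y<x<m$ with

$$\phi(y)>\theta,\qquad\phi(x_1)+(1-\rho)/2>\theta .$$

Apply Proposition 1 to all eigenvectors orthogonal to $u$ with eigenvalues at most $y\ell$. Use the second definition of $W$ and $\gamma=J(x)/2$. The matrix $P_0=(I-uu^\top)P$ satisfies

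$$P_0=WV^\top P+E_{(y,\infty)}P+\tilde Z\tilde Z^\top E_{[0,x_1)}P+\tilde Z\tilde Z^\top E_{[x_1,y]}P .$$

By (5) and (6), the last three terms have norms at most

$$h(y\ell)/\sigma_K,\qquad N^{o(1)}\eta,\qquad \ell\,h(x_1\ell)\sqrt{R/N}/\sigma_K$$

whp. Each is polynomially small. Hence, for some $c>0$ that we now fix, $|\mathcal U|\le N^{1-c}$ and $\|(P_0)_{\mathcal U^c}\|\le N^{-c}$.

The $K$-means cost is invariant under translation, so it equals

$$\|P_0\|_F^2-\sum_k\|P_0^\top\mathbf 1_{\mathcal C_k}\|^2/|\mathcal C_k| .$$

A cluster with at least $N^{1-c/2}$ nodes contributes at most $(N^{-c}+N^{-c/4})^2$ to the sum. Suppose an optimal partition has two such clusters. Merging them raises the cost by at most $8N^{-c/2}$.

The merged partition has at most $K-1$ clusters and $P$ has $K$ orthonormal columns, so its cost is at least $1$. Thus, on some cluster, some centered column of $P$ has squared norm at least $K^{-2}$. After a change of sign, its positive entries $g_1\ge g_2\ge\cdots$ carry at least half of this. Since $\sum_{j\le N}1/j\le1+\ell$, some $j$ satisfies $jg_j^2\ge1/(2K^2(1+\ell))$. Splitting off these $j$ nodes lowers the cost by at least $jg_j^2$, contradicting optimality.

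So one cluster contains all but at most $KN^{1-c/2}$ nodes. ∎

### 6.1. Proof of Proposition 1

By (3), every vector $z$ satisfies $\|Az\|_1\le C\ell\|z\|_1$ and $\|Az\|\le C\sqrt\ell\|z\|+C\ell N^{-1/2}\|z\|_1$. Let $G$ be diagonal with $\|G\|\le C/\ell$, and let $M$ be $GA$ or $AG$. Induction gives

$$\|M^je_v\|_1\le C^j,\qquad\|M^je_v\|\le C^j(\ell^{-j/2}+N^{-1/2}). \tag{11}$$

Put $r_0=\lceil\ell/\log\ell\rceil$, so that $C^{r_0}=N^{o(1)}$ and $\ell^{-r_0/2}\le N^{-1/2}$.

**(i)** Raise the low degrees by $\Delta=\mathrm{diag}((x\ell-d_v)_+)$. On the kernel of $\Pi$, the quadratic form of $S+\Delta$ is at least $x\ell-C\sqrt\ell$. Moreover,

$$\|(S+\Delta-b\ell)Z\|\le C\sqrt\ell+C\ell\eta\le C\sqrt\ell .$$

Let $(\tilde\Lambda,\tilde Z)$ collect the lowest $K-1$ eigenpairs of the compression of $S+\Delta$ to $u^\perp$. Since $x>b$, the Weyl and Davis–Kahan inequalities give the claims on $\tilde\Lambda$ and $\tilde Z\tilde Z^\top$.

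Each such eigenpair satisfies $(S+\Delta-\tilde\lambda)z=(u^\top\Delta z)u$. With $G=(D+\Delta-\tilde\lambda)^{-1}$, this reads $z=GAz+g$, where $\|g\|_\infty\le C/\sqrt N$. Iterating and using (11),

$$|z_v|\le\|(AG)^{r_0}e_v\|+\sum_{j<r_0}\|(AG)^je_v\|_1\|g\|_\infty\le N^{-1/2+o(1)}.$$

Finally, $\|(S-\tilde\lambda)z\|\le\|\Delta z\|\le N^{o(1)}\eta$.

**(ii)** On vectors in the kernel of $\Pi$ that vanish on $\mathcal T_x$, the quadratic form of $S$ is at least $x\ell-C\sqrt\ell>y\ell$. The min–max principle bounds the number of columns.

Write $SV=V\Lambda$. In both cases $u^\top W=0$, and we claim that

$$\|SW-W\Lambda\|\le N^{o(1)}\eta,\qquad\|\Pi W\|\le\|Y^\top W\|, \tag{12}$$

where $Y$ has $K-1$ columns, norm at most $C/\sqrt\ell$, and entries at most $N^{-1/2+o(1)}$ in modulus.

For $W=V$, take $Y=(S-b\ell)Z/(c\ell)$ and use $Z^\top V=c\ell\,Y^\top V(\Lambda-b\ell)^{-1}$. In the second case, take $Y=(I-\tilde Z\tilde Z^\top)Z$. Then $Z^\top W=Y^\top W$, and $SW-W\Lambda=(\tilde Z\tilde Z^\top S-S\tilde Z\tilde Z^\top)V$ is bounded by part (i).

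Let $\mathcal U_j$ be the set of nodes at distance less than $j$ from $\mathcal T_x$, and let $\omega_j=\|W_{\mathcal U_j^c}\|$. Thus $\omega_0\le1$ and $|\mathcal U_{j+1}|\le|\mathcal T_x|(C\ell)^j$. A node outside $\mathcal U_{j+1}$ has degree above $x\ell$ and no neighbor in $\mathcal U_j$. Restricting $SW-W\Lambda$ to these rows and using (3),

$$(x-y)\ell\,\omega_{j+1}\le C\sqrt\ell\,\omega_j+C\ell\|\Pi W_{\mathcal U_j^c}\|+N^{o(1)}\eta .$$

By (12),

$$\|\Pi W_{\mathcal U_j^c}\|\le\|Y^\top W_{\mathcal U_j^c}\|+\|Y^\top W_{\mathcal U_j}\|+\|\Pi W_{\mathcal U_j}\| .$$

The first term is at most $C\omega_j/\sqrt\ell$. The shell $\mathcal U_{i+1}\setminus\mathcal U_i$ contributes at most $N^{o(1)}\sqrt{|\mathcal U_{i+1}|/N}\,\omega_i$ to the other two. Hence, for a constant $C_0\ge1$,

$$\omega_{j+1}\le\frac{C_0}{\sqrt\ell}\,\omega_j+N^{o(1)}\eta\Big(1+\sum_{i<j}(C\ell)^{i/2}\omega_i\Big). \tag{13}$$

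If $J(x)>1$, then $\mathcal T_x$ is empty. So $\eta=0$ and $\omega_1=\omega_0$, which forces $W=0$.

In general, let $r=\lfloor\gamma\ell/\log\ell\rfloor$. We show by induction that $\omega_j\le(2C_0/\sqrt\ell)^j$ for $j\le r$. If this holds up to $j<r$, the last term of (13) is at most

$$N^{-J(x)/2+o(1)}\le\tfrac12N^{-\gamma/2}\le\tfrac12\ell^{-(j+1)/2},$$

which closes the induction. Take $\mathcal U=\mathcal U_r$. ∎

### 6.2. Proof of Proposition 2

Write $E=E_{[0,x]}$ and $\beta=\min\{J(x),1/2\}$. Since $2\beta>J(x)$, we may assume $8\delta<2\beta-J(x)$. Choose $x'\in(0,x)$ with $J(x')<J(x)+\delta/2$.

**A positive approximate eigenvector at each trap.** For $v\in\mathcal T_{x'}$ and $\lambda\in[-\ell,x'\ell]$, let $G$ be diagonal with $G_{vv}=0$ and $G_{ww}=(\max\{d_w,x\ell\}-\lambda)^{-1}$ for $w\ne v$. Define

$$\psi_v=\sum_{j=0}^{r_0}(GA)^je_v .$$

This vector is nonnegative and $\psi_v(v)=1$. By (11), and by keeping only one shortest path,

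$$\|\psi_v-e_v\|\le C/\sqrt\ell,\qquad\|\psi_v\|_1\le N^{o(1)},\qquad\psi_v(s)\ge(C\ell)^{-\mathrm{dist}(v,s)}, \tag{14}$$

where the last bound holds for distances up to $r_0$.

The $v$th entry of $(S-\lambda)\psi_v$ is $d_v-\lambda-(A\psi_v)(v)$, and $0\le(A\psi_v)(v)\le\sqrt{d_v}\|\psi_v-e_v\|\le C$. By the intermediate value theorem, this entry vanishes for some $\lambda\in[d_v-C,d_v]$. Fix that $\lambda$. At $w\ne v$ the entry equals

$$-(x\ell-d_w)_+\psi_v(w)-\big(A(GA)^{r_0}e_v\big)(w).$$

Therefore (6) and (11) give

$$\|(I-E)\psi_v\|\le C\sum_{w\in\mathcal T_x\setminus\{v\}}\psi_v(w)+N^{-1/2+o(1)}. \tag{15}$$

**Most traps interact weakly.** Let $n_j(v,w)$ count the walks of length $j$ from $v$ to $w$ whose interiors avoid both endpoints. Cut each walk contributing to the sum in (15) at its first visit to $\mathcal T_x\setminus\{v\}$. By (11), its continuations have total weight at most $N^{o(1)}$. So that sum is at most $N^{o(1)}\Xi_v$, where

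$$\Xi_v=\sum_{j=1}^{r_0}\ell^{-j}\sum_{w\in\mathcal T_x\setminus\{v\}}n_j(v,w).$$

Fix distinct $v,w$ and $j\ge2$, and condition on the graph induced on the other nodes. If its degrees are at most $C\ell$, it has at most $N(C\ell)^{j-2}$ walks of length $j-2$. For each such walk, the probability that its ends are joined to $v$ and $w$, with $v\in\mathcal T_{x'}$ and $w\in\mathcal T_x$, is at most

$$(a\ell/N)^2N^{-J(x')-J(x)+o(1)}.$$

For $j=1$ there is one candidate walk and one factor $a\ell/N$. Summing over $v,w,j$,

$$\mathbb E\Big[\mathbf 1_{\{d_{\max}\le C\ell\}}\sum_{v\in\mathcal T_{x'}}\Xi_v\Big]\le N^{1-J(x')-J(x)+o(1)}.$$

By Markov's inequality and (4), whp at least half the nodes of $\mathcal T_{x'}$ have $\Xi_v\le N^{-J(x)+o(1)}$. Call this set $\mathcal F_0$. For $v\in\mathcal F_0$,

$$\|(I-E)\psi_v\|\le N^{-\beta+o(1)}. \tag{16}$$

**Their neighborhoods expand.** Let $\mathcal F_j$ be the set of nodes within distance $j$ of $\mathcal F_0$, and let $f_j=|\mathcal F_j|$. By (4), $|\mathcal T_{x'/2}|=o(f_0)$, so the degrees in $\mathcal F_j$ sum to at least $c\ell f_j$. By (3),

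$$c\ell f_j\le\mathbf 1_{\mathcal F_j}^\top A\mathbf 1_{\mathcal F_{j+1}}\le a\ell f_jf_{j+1}/N+C\sqrt{\ell f_jf_{j+1}} .$$

Hence $f_{j+1}\ge c\min\{\ell f_j,N\}$. No edge joins $\mathcal F_j$ to the complement of $\mathcal F_{j+1}$, so also

$$b\ell f_j(N-f_{j+1})/N\le C\sqrt{\ell f_j(N-f_{j+1})}.$$

Once $f_j\ge cN$, this forces $f_{j+1}=N-O(N/\ell)$. With $r=\lfloor\gamma\ell/\log\ell\rfloor$, it follows that $\mathcal F_r$ has the size required in item 1.

**Conclusion.** Put $2\nu=(C\ell)^{-r}$, with $C$ from (14). For $s\in\mathcal F_r$, choose $v\in\mathcal F_0$ within distance $r$ and set $\chi_s=E\psi_v$.

By (16), each $(I-E)\psi_v$ has at most $N^{2\gamma-2\beta+o(1)}\le N^{\gamma-6\delta+o(1)}$ entries exceeding $\nu/(4K)$ in modulus. Over all $v\in\mathcal F_0$, these entries occupy at most $N^{1-\rho-4\delta+o(1)}=o(f_r)$ nodes. Remove them from $\mathcal F_r$ to obtain $\mathcal F$.

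Item 1 is preserved, and item 2 follows from (14). The $\ell^1$ bound in (14) shows that at most $N^{\gamma+o(1)}$ entries of $\psi_v$ exceed $\nu/(4K)$, which gives item 3. ∎

## 7. PROOF OF THEOREM 2

For fixed $x_1<b$, put $X=Z^\top E_{[x_1,\infty)}$. By (3) and (6), $\|Z^\top-X\|\le C/\sqrt\ell$. It therefore suffices to prove $\|XP\|\to0$. Note that $\|XH\|_F\le\sqrt K\,h(x_1\ell)$. If $h(x_1\ell)=0$, then $XP=0$, so assume $h(x_1\ell)>0$.

**Proof of (a).** Choose $x_1<b$ with $J(x_1)<(1+\rho)/2$. By (5), (6) and (8), whp

$$\|XP\|\le N^{(J(x_1)-\rho)_+-(1-\rho)/2+3\delta+o(1)}.$$

The exponent is negative for small $\delta$.

**Proof of (b).** A general excitation might cancel on the trap modes. The next proposition excludes this on any subspace of bounded dimension. Write $E=E_{[0,x]}$ and $g_s=Ee_s/\|Ee_s\|$, with $g_s=0$ if $Ee_s=0$.

**Proposition 3.** *Suppose $J(x)<1/2$. Let $\mathcal Y\subset u^\perp$ be a subspace of dimension at most $K$, independent of the graph. Then whp every $z\in\mathcal Y$ satisfies $\max_s|g_s^\top z|\ge\|z\|/(16\sqrt N)$.*

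We reduce an arbitrary $B$ to this case. Let $\Omega\in\mathbb R^{R\times K}$ be an independent standard Gaussian matrix, and let $\mathcal Y$ be the range of $(I-uu^\top)B\Omega$. An orthonormal basis $Y$ of $\mathcal Y$, with uniformly permuted rows, satisfies $\mathbb E\,YY^\top\preceq KI/(N-1)$. So whp

$$\|XHz\|\le\ell^{1/8}h(x_1\ell)\|z\|/\sqrt N\qquad\text{for all }z\in\mathcal Y .$$

Put $\tilde g_s=h(x\ell)H^{-1}(I-uu^\top)g_s$, inverting $H$ on the range of $E$. Then $\|\tilde g_s\|\le1$. Since $XHu=0$, Proposition 3 and the decay condition give, whp,

$$\|XHB\Omega\zeta\|\le16\,\ell^{-7/8}\max_s|\tilde g_s^\top HB\Omega\zeta|\qquad\text{for all }\zeta\in\mathbb R^K. \tag{17}$$

Now condition on everything except $\Omega$. Write $HB=\sum_j\sigma_jp_jq_j^\top$ with $P=[p_1,\dots,p_K]$, and fix $k\le K$. The vectors $\Omega^\top q_j$ are independent standard Gaussians. Choose a unit vector $\zeta$ orthogonal to those with $j<k$, and depending only on them. Then

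$$HB\Omega\zeta=\sum_{j\ge k}\sigma_j\xi_jp_j,$$

where the $\xi_j$ are independent standard Gaussians.

Each term in the maximum in (17) is the modulus of a centered Gaussian of variance at most $\sigma_k^2$. So whp the maximum is at most $2\sqrt\ell\,\sigma_k$. The component of $XHB\Omega\zeta$ along $Xp_k$ is a centered Gaussian of variance at least $\sigma_k^2\|Xp_k\|^2$. So whp the left side of (17) is at least $\ell^{-1/8}\sigma_k\|Xp_k\|$. Hence $\|Xp_k\|\le32\,\ell^{-1/4}$ whp, for each $k\le K$. ∎

### 7.1. Proof of Proposition 3

It suffices to treat an arbitrary deterministic sequence of nonzero subspaces. Let $Y_1,\dots,Y_N$ be the rows of an orthonormal basis. Then $\sum_iY_i=0$ and $\sum_i\|Y_i\|^2\le K$. Condition on the graph, and place row $i$ at node $\pi(i)$ for a uniform permutation $\pi$. Call the resulting matrix $Y^\pi$.

Given $\pi(i)=s$, write

$$g_s^\top Y^\pi=\|Ee_s\|\,Y_i+Q_i .$$

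The remainder $Q_i$ combines the other rows, in random order, with coefficients of squared norm at most $1-\|Ee_s\|^2$. One such row has mean squared norm at most $K/(N-1)$. Two distinct ones have mean inner product at most $K/((N-1)(N-2))$ in modulus. Thus

$$\mathbb E\big[\|Q_i\|^2\,\big|\,\pi(i)=s\big]\le\frac{2K\,(1-\|Ee_s\|^2)}{N-1}. \tag{18}$$

Fix $\zeta$ in a $1/(4\sqrt K)$-net, of bounded size, of the unit sphere of coefficient vectors. Call $i$ *aligned* if

$$|Y_i\zeta|\ge\max\big\{\|Y_i\|/(2\sqrt K),\ 1/(2\sqrt N)\big\}.$$

For an aligned $i$ and any unit $\zeta'$ within $1/(4\sqrt K)$ of $\zeta$, we have $|Y_i\zeta'|\ge|Y_i\zeta|/2$. It is therefore enough to find, whp, an aligned $i$ with

$$\mu_i:=\|Ee_{\pi(i)}\|\,|Y_i\zeta|\ge\frac1{4\sqrt N},\qquad\|Q_i\|\le\frac{\mu_i}4. \tag{19}$$

Indeed, (19) gives $|g_{\pi(i)}^\top Y^\pi\zeta'|\ge\mu_i/4$ for all such $\zeta'$.

Aligned indices carry at least half of $\sum_i(Y_i\zeta)^2=1$. By the harmonic sum bound, for some $n\ge1$ there are $n$ aligned indices with $(Y_i\zeta)^2\ge1/(2n(1+\ell))$. Passing to subsequences, assume $\log n/\ell\to\rho$. We choose a target set $\mathcal F$ in two cases.

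*Case $\rho>J(x)$.* Take $\mathcal F=\mathcal T_{x'}$, where $x'<x$ and $J(x')<\rho$. For $s\in\mathcal F$ we have $\|(S-d_s)e_s\|=\sqrt{d_s}$, so (6) gives $1-\|Ee_s\|^2\le C/\ell$. In particular, $\mu_i\ge1/(4\sqrt N)$ when $\pi(i)\in\mathcal F$.

*Case $\rho\le J(x)$.* Take $\mathcal F$ from Proposition 2, with $3\delta<1/2-J(x)$. For $s\in\mathcal F$ we have $\|Ee_s\|\ge\chi_s(s)/\|\chi_s\|\ge\nu/2$. So $\pi(i)\in\mathcal F$ implies

$$\mu_i\ge N^{-J(x)+\rho/2-2\delta-o(1)}\ge N^{-1/2+\delta}.$$

In both cases, (18) shows that (19) fails with probability $o(1)$, uniformly over our $n$ indices, given $\pi(i)\in\mathcal F$.

The number of these indices landing in $\mathcal F$ is hypergeometric. Either its mean $n|\mathcal F|/N$ diverges or $|\mathcal F|/N\to1$, so whp it is at least half its mean. By Markov's inequality, whp only $o(n|\mathcal F|/N)$ of them violate (19). Hence some index satisfies (19), and a union bound over the net completes the proof. ∎
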